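# Decoupling Horizon from Dimension in Reinforcement Learning with Stage-wise Linear $Q^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the optimal action-value function at each of $H$ steps is linear in $d$ known features, with a separate unknown parameter at every step and no assumption on the transitions. Known lower bounds are exponential in $\min(d,H)$, while known upper bounds are either exponential in $H$ or contain a power of $H$ that grows with $d$. We show that the exponent of the horizon need not depend on the dimension. Our algorithm finds an $\epsilon$-optimal policy in $(2d)^{O(d)}H^{O(1)}\epsilon^{-2}$ episodes, up to logarithms and the scale of the parameters. The exponent in $d$ is optimal up to a factor $\log d$, although the model has $dH$ parameters. The main tool is a partition theorem for entrywise increasing sequences of low-rank matrices.

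## 1 Introduction

A basic assumption in reinforcement learning (RL) with function approximation is that the optimal action-value function $Q^*$ is linear in known features. This assumption does not permit polynomial sample complexity: $2^{\Omega(\min(d,H))}$ samples can be necessary (Weisz et al., 2021a; Wang et al., 2021).

That lower bound stops growing once the horizon exceeds the dimension. It therefore leaves open the regime of few features and long horizons. The available upper bounds are much larger there. Least-squares value iteration amplifies errors at each step and needs $d^{O(H)}$ simulator calls. Discretizing the features avoids this amplification but costs $(H/\epsilon)^{O(d)}$ episodes. Can the sample complexity instead be bounded by $f(d)\,\mathrm{poly}(H,1/\epsilon)$, with a polynomial of absolute degree?

We consider the standard formulation in which every step has its own parameter. There are then $dH$ unknowns, so an argument that pays exponentially in the number of parameters is of no use. Treating the steps separately appears to require relative accuracy $\mathrm{poly}(1/H)$ in $d$ dimensions, which again costs $H^{\Omega(d)}$.

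**Contributions.** We answer the question affirmatively, with $f(d)=(2d)^{O(d)}$ and the parametric rate $\epsilon^{-2}$. The algorithm is online, tolerates misspecification, and has no dependence on the number of states or actions. It explores by following the largest gap between two $Q$-functions. We prove that these functions can always be chosen so that a $(2d)^{-O(d)}H^{-O(1)}$ fraction of the remaining hypotheses is refuted, up to a logarithmic factor. We also obtain a planner for linear $V^*$ whose query complexity is nearly linear in the number of actions. All guarantees are statistical; the algorithm is not computationally efficient.

## 2 Problem Statement

An episodic MDP has state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, and random rewards $r_h\in[0,1]$. Each episode starts from a fixed unknown distribution, and the learner observes a trajectory $(s_h,a_h,r_h)_{h\in[H]}$. At each visited state it sees features $\phi_h(s_h,a)\in\mathbb R^d$ for all $a\in\mathcal A$, with $\|\phi_h\|_2\le1$. A policy is $\epsilon$-optimal if its expected return is at least $\mathbb E V_1^*(s_1)-\epsilon$.

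For $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^{dH}$, let
$$Q_h^\theta(s,a)=\phi_h(s,a)^\top\theta_h,\qquad V_h^\theta(s)=\max_aQ_h^\theta(s,a),\qquad V_{H+1}^\theta=0.$$
Let $\pi_\theta$ be the greedy policy for $Q^\theta$, with a fixed rule for ties.

**Assumption 1.** For a known $B\ge1$, there is $\theta^*$ with $\|\theta_h^*\|_2\le B$ such that, for every step $h$ and policy $\pi$,
$$\mathbb E_\pi\max_a\big|Q_h^*(s_h,a)-Q_h^{\theta^*}(s_h,a)\big|\le\zeta.$$

Exact realizability gives $\zeta=0$.

We set $\theta_{H+1}=0$ and write $\theta^{[h]}=(\theta_h,\theta_{h+1})\in\mathbb R^{2d}$. For a set $T$ of parameters, $T^{[h]}$ is the corresponding family of pairs. The average Bellman residual is
$$g_h^\pi(\theta)=\mathbb E_\pi\big[Q_h^\theta(s_h,a_h)-r_h-V_{h+1}^\theta(s_{h+1})\big].$$
It depends only on $\theta^{[h]}$, and it is a **concave** function of this pair.

## 3 GAP-ELIM Algorithm

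The algorithm maintains a finite set of candidates and removes those with large residuals. For any two parameters with difference $u$, the policy $\pi_u$ picks the action on which the first most exceeds the second. This gap vanishes at the end of the episode, so a positive gap must drop at some step $h$. At that step, $g_h^\pi(\theta)$ exceeds $g_h^\pi(\theta-u)$ for *every* $\theta$ (Lemma A.2).

By concavity, the convex hull of the surviving candidates has almost nonnegative residuals. So no survivor $\theta$ can have $(\theta-u)^{[h]}$ in the hull of the surviving pairs. We want a direction $u$ for which this forces many eliminations, whichever step has the drop.

**Definition 3.1.** Let $T\subset\mathbb R^{dH}$ be finite. Call $T'\subseteq T$ *large* if $|T\setminus T'|\le\tau|T|$. A pair $(z,y)\in T\times\mathbb R^{dH}$ is a *$\tau$-probe* for $T$ if, for every $h\in[H]$:

- **(P1)** $y^{[h]}\in\operatorname{conv}T^{[h]}$;
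- **(P2)** every large $T'$ contains some $z'$ with $\big(y+4(z'-z)\big)^{[h]}\in\operatorname{conv}T'^{[h]}$.

Set $\alpha=\epsilon/(36H^2)$. Let $\Theta$ be the $H$-fold product of an $\alpha$-net of the ball of radius $B$, chosen inside the ball, with $\ln|\Theta|\le dH\ln(1+2B/\alpha)$. Take $\tau$ from Theorem 4.2, and put
$$N=\left\lceil\frac{2(2B+H)^2}{\alpha^2}\ln\frac{10H|\Theta|^2}{\delta}\right\rceil,\qquad \mathcal L=\big\{27H\alpha\,2^j:0\le j<\lceil\log_2(2B/\alpha)\rceil\big\}.$$

**Algorithm 1: GAP-ELIM**

Initialize $Z=\Theta$. While $Z\ne\emptyset$, perform the following round.

1. Choose a centerpoint $c$ of $Z$ (Lemma A.1) and run $\pi_c$ for $N$ episodes. Let $\hat R$ be the average return and $\hat V_h(\theta)$ the average of $V_h^\theta(s_h)$.
2. Choose $h_0\in[H]$ and $\lambda\in\mathcal L$ to maximize the size of $T=\{\theta\in Z:\lambda\le\hat V_{h_0}(\theta-c)\le2\lambda\}$.
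3. If $T\ne\emptyset$, choose a $\tau$-probe $(z,y)$ for $T$ and set $u=z-(3c+y)/4$. For $N$ episodes, follow $\pi_c$ before step $h_0$ and $\pi_u$ from step $h_0$ on.
4. Remove every $\theta\in Z$ whose empirical residual satisfies $|\hat g_h^\pi(\theta)|>5\alpha$ for some $h$ and some policy $\pi$ run in this round. Also remove every $\theta$ with $\hat V_1(\theta)\le\hat R+32H^2\alpha$.

Return the policy $\pi_c$ from the round with the largest $\hat R$.

## 4 Theoretical Results

For a single step, a probe can be built by placing $y$ well inside the convex hull and choosing $z$ in a heavy cluster. With many steps, there may be no $y$ that is well inside all the hulls. For example, consider scalar sequences $1\ge\theta_1\ge\dots\ge\theta_H\ge0$. For $h<H$ the pairs form a triangle, and every sequence comes within $1/(H-1)$ of the diagonal side of one such triangle. Clustering at that resolution in $d$ dimensions would cost $H^{\Omega(d)}$.

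We therefore let $y$ depend on $z$. By duality, the obstruction to finding $y$ is an increasing sequence of low-rank matrices, and the following theorem controls such sequences.

**Theorem 4.1.** There is an absolute integer $C_0$ with the following property. Let $\Omega$ be finite, and let $M_1,\dots,M_{H+1}\in\mathbb R^{\Omega\times\Omega}$ have rank at most $n$, where $n\ge1$, and satisfy
$$0\le M_1\le\dots\le M_{H+1}\le1\quad\text{entrywise}.$$
Let $\ell\ge\max\{2,n,\log_2H,\log_2|\Omega|\}$ be an integer. Then there are partitions $\mathcal P_1,\dots,\mathcal P_H$ of $\Omega$, each with at most $H^4\ell^{C_0n}$ classes, such that
$$\sum_{h=1}^H\ \max_{x'\in\mathcal P_h(x)}(M_{h+1}-M_h)(x,x')\le\ell^{C_0}\qquad\text{for every }x\in\Omega.$$
Here $\mathcal P_h(x)$ is the class containing $x$.

For a fixed column $x'$ the sum telescopes. The theorem allows the column to change at every step, and the power of $H$ in the number of classes does not depend on the rank.

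**Theorem 4.2.** There is $\tau=\tau(d,H)\ge\big((2d)^dH\big)^{-C}$, with $C$ absolute, such that every finite nonempty $T\subset\mathbb R^{dH}$ has a $\tau$-probe.

These theorems are proved in Appendices A.4 and A.3. They give our main result, proved in Appendix A.2.

**Theorem 4.3.** Let $\epsilon,\delta\in(0,1)$, and let Assumption 1 hold with $\zeta\le\epsilon/(36H^2)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy after at most
$$(2d)^{Cd}\,H^C\,\frac{B^2}{\epsilon^2}\,\log^3\frac{2BH}{\epsilon\delta}$$
episodes, where $C$ is an absolute constant.

For constant accuracy and confidence, Wang et al. (2021) show that $2^{\Omega(\min(d,H))}$ samples are necessary even when $\zeta=0$. Taking $H=d$, any bound of the form $f(d)\,\mathrm{poly}(H,B,1/\epsilon)$ must have $f(d)=2^{\Omega(d)}$. The best possible factor is therefore $\exp(\tilde\Theta(d))$. The rate $\epsilon^{-2}$ is necessary already for two-armed bandits.

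Theorem 4.3 improves on the discretization bound $(BH/\epsilon)^{O(d)}$ when $BH/\epsilon$ is superpolynomial in $d$. We have not optimized $C$, and it is large.

## 5 Application to Planning with a Linear State-Value Function

Suppose instead that $V_h^*(s)=\psi_h(s)^\top\theta_h^*$, with $\|\psi_h\|_2\le1$ and $\|\theta_h^*\|_2\le B$. The learner has a local simulator. At its current state, it can sample the reward and successor of any action and observe the successor's features.

**Corollary 5.1.** With probability at least $1-\delta$, an $\epsilon$-optimal randomized policy can be found using
$$(2d)^{O(d)}H^{O(1)}\,\frac{B^2|\mathcal A|\log(2|\mathcal A|)}{\epsilon^4}\,\log^3\frac{2BH}{\epsilon\delta}$$
sampled transitions. Executing it takes $O(H^6\epsilon^{-2}|\mathcal A|\log(2|\mathcal A|))$ simulator calls per step.

TensorPlan (Weisz et al., 2021b) uses $\mathrm{poly}((dH/\epsilon)^{|\mathcal A|},B)$ queries, which is preferable when there are very few actions. Corollary 5.1 removes the number of actions from the exponent without placing $d$ in the exponent of $H$ or $1/\epsilon$. Some superpolynomial dependence on $d$ is then unavoidable (Weisz et al., 2022).

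## 6 Related Work

Weisz et al. (2021a) prove the exponential lower bound for linear $Q^*$ with a generative model, together with an upper bound of $\tilde O(H^5d^{H+1}/\epsilon^2)$. Wang et al. (2021) show that online learning remains hard with a constant action gap. Kane et al. (2023) give computational lower bounds. For deterministic transitions and a single parameter vector, they also give an $\exp(\tilde O(\min(d,\sqrt H)))$ algorithm.

The discretization bound follows by rounding features and applying $Q$-learning with aggregated states (Dong et al., 2019). With a generative model, Zanette et al. (2019) control error amplification by expressing all features through anchor points, with coefficients of $\ell_1$-norm $1+O(1/H)$. For features filling a ball, this takes $H^{\Theta(d)}$ anchors. To our knowledge, no published bound for the stage-wise model has a horizon exponent independent of $d$.

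Polynomial dependence on $d$ is possible with more structure. Examples include deterministic systems (Wen and Van Roy, 2013), low Bellman rank (Jiang et al., 2017), and Bellman completeness (Zanette et al., 2020).

Elimination by average Bellman residuals is due to Jiang et al. (2017). Lemma A.2 is an on-policy version of a recursion of Li et al. (2023, proof of Theorem 4.2), who bound the gap between two value estimates by their residuals and the largest gap at the next step. Concavity of the residual underlies the linear programming approach to approximate dynamic programming (de Farias and Van Roy, 2003). Finding one direction that points into a convex body from many boundary points is the theme of the Hadwiger–Boltyanski illumination problem. We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and the double-sampling argument for $\epsilon$-nets (Haussler and Welzl, 1987).

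## 7 Conclusion

Under stage-wise linear realizability of $Q^*$, the exponential cost of learning can be confined to the dimension of a single step. The remaining dependence is polynomial in the horizon and quadratic in the inverse accuracy, up to logarithms. It remains open whether $(2d)^{O(d)}$ can be reduced to $2^{O(d)}$ in this model, and whether the running time can obey a bound of the same form.

## A Appendix

### A.1 Auxiliary Results

**Lemma A.1 (standard facts).**

1. Any $m$ points in $\mathbb R^k$, counted with multiplicity, have a *centerpoint*: every closed halfspace containing it contains at least $m/(k+1)$ of the points. In particular, it stays in their convex hull after fewer than $m/(k+1)$ points are deleted.
2. A finite family of vectors with $r$-dimensional span contains a basis of $r$ vectors in which every member has coefficients in $[-1,1]$. Likewise, a finite family of points contains the vertices of a *spanning simplex*, which spans its affine hull and gives every member barycentric coordinates in $[-1,1]$.
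3. A Euclidean ball of radius $R$ in $\mathbb R^k$ can be partitioned into at most $(1+4R/\kappa)^k$ sets of diameter at most $\kappa$.

The first fact is due to Rado (1946). The second follows by maximizing volume and applying Cramer's rule. The third is the usual packing bound.

**Lemma A.2.** If $\pi$ follows $\pi_u$ at step $h$, then for every $\theta$,
$$g_h^\pi(\theta)-g_h^\pi(\theta-u)\ge\mathbb E_\pi V_h^u(s_h)-\mathbb E_\pi V_{h+1}^u(s_{h+1}).$$

*Proof.* At the chosen action, $Q_h^\theta-Q_h^{\theta-u}=V_h^u$. At every next state, $V_{h+1}^\theta-V_{h+1}^{\theta-u}\le V_{h+1}^u$. Subtract and take expectations. ∎

### A.2 Proof of Theorem 4.3

A round uses at most $5H|\Theta|$ empirical means. Conditionally on the history before its batch, each is an average of independent variables bounded in absolute value by $2B+H$. By Hoeffding's inequality, with probability at least $1-\delta$ all means in the first $|\Theta|$ rounds are accurate to $\alpha$. We work on this event.

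**Progress.** Put $\gamma=\tau/(4dH^2|\mathcal L|)$. We show that each round removes at least $\gamma|Z|$ candidates. Suppose that a round removes fewer.

On any trajectory, $V_1^\theta(s_1)-\sum_hr_h$ equals the sum of the sampled residuals plus $\sum_h[V_h^\theta(s_h)-Q_h^\theta(s_h,a_h)]$. Under $\pi_c$,
$$V_h^\theta(s_h)-Q_h^\theta(s_h,a_h)\le V_h^{\theta-c}(s_h)-Q_h^{\theta-c}(s_h,a_h).$$
Averaging over the first batch gives
$$\hat V_1(\theta)-\hat R\le\sum_h\hat g_h^{\pi_c}(\theta)+\sum_h\hat V_h(\theta-c)-\hat L(\theta-c),\tag{1}$$
where $\hat L$ is a linear functional.

At least $|Z|/(dH+1)$ candidates satisfy $\hat L(\theta-c)\ge0$, and at least $|Z|/(4dH)$ of them survive. For each such survivor, (1) gives $\sum_h\hat V_h(\theta-c)>27H^2\alpha$. Hence $\hat V_h(\theta-c)\in(27H\alpha,2B]$ for some $h$. By the pigeonhole principle,
$$|T|\ge\frac{|Z|}{4dH^2|\mathcal L|}.$$
The second batch is therefore run, and the set $T'$ of survivors in $T$ is large.

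Let $\pi$ be the second policy and put $v_h=\mathbb E_\pi V_h^u(s_h)$. The function $f(\theta)=\mathbb E_{\pi_c}V_{h_0}^\theta(s_{h_0})$ is sublinear and depends only on $\theta_{h_0}$. By (P1), $f(y-c)\le2\lambda+\alpha$. Since $z-c=u+(y-c)/4$,
$$v_{h_0}=f(u)\ge\lambda-\alpha-\frac{2\lambda+\alpha}{4}>12H\alpha.\tag{2}$$

Every survivor satisfies $|g_h^\pi|\le6\alpha$. By Lemma A.1, $c$ is in the convex hull of the survivors. Fix $h\ge h_0$ and take $z'\in T'$ from (P2). Then
$$z'-u=\tfrac34c+\tfrac14\big(y+4(z'-z)\big),$$
so $(z'-u)^{[h]}$ is in the convex hull of the surviving pairs. Concavity gives $g_h^\pi(z'-u)\ge-6\alpha$. Lemma A.2 now gives $v_h-v_{h+1}\le12\alpha$. Summing and using $v_{H+1}=0$ contradicts (2).

Thus the algorithm stops within $\min\{|\Theta|,\,1+\gamma^{-1}\ln|\Theta|\}$ rounds. Multiplying by $2N$ gives the stated number of episodes.

**Correctness.** Let $\theta^\circ\in\Theta$ be within $\alpha$ of $\theta^*$ at every step. Assumption 1 and the Bellman equation give $|g_h^\pi(\theta^\circ)|\le4\alpha$, so $\theta^\circ$ passes every residual test. It is therefore removed by the value test. In that round,
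$$\mathbb EV_1^*(s_1)\le\hat V_1(\theta^\circ)+3\alpha\le\hat R+32H^2\alpha+3\alpha.$$
The returned policy has expected return at least $\hat R-\alpha$. Its suboptimality is at most $36H^2\alpha=\epsilon$. ∎

### A.3 Proof of Theorem 4.2

Let $D=2d$ and $\ell=\lceil C_2(d\log_2(2d)+\log_2H)\rceil$, where the absolute constant $C_2\ge2$ is fixed in Step 4. Set
$$m=2^\ell,\qquad\tau=\frac1{4(D+1)Hm^2},\qquad\eta=\ell^{-C_0},\qquad R=\frac{4(D+1)}\eta.$$
This $\tau$ has the required size. At step $h$, the *mass* of a subset of $\mathbb R^D$ is the fraction of $\theta\in T$ for which $\theta^{[h]}$ lies in it. Define
$$K_h=\bigcap_{T'\text{ large}}\operatorname{conv}T'^{[h]}.$$

This polytope contains a centerpoint of $T^{[h]}$. It is a finite intersection of closed halfspaces whose complements have mass at most $\tau$. By Farkas' lemma and Carathéodory's theorem, an affine function that is nonnegative on $K_h$ is a nonnegative combination of the constant $1$ and at most $D+1$ of these constraints. Consequently,
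$$\sigma\text{ affine},\ \sigma\ge0\text{ on }K_h\quad\Longrightarrow\quad\operatorname{mass}\{\sigma<0\}\le(D+1)\tau.\tag{3}$$

For $z\in T$, let $\mathcal D_h(z)$ be the set of $b\in K_h$ such that
$$b+R(z'-z)^{[h]}\in K_h\quad\text{for more than }\tau|T|\text{ elements }z'\in T.\tag{4}$$
This set is compact, though possibly empty. Put
$$K_h(z)=\operatorname{conv}\big(K_h\cup\{z^{[h]}\}\big),\qquad Y_h(z)=\eta\operatorname{conv}\mathcal D_h(z)+(1-\eta)K_h(z).$$

**Step 1: a sufficient condition.** Suppose that $y^{[h]}\in Y_h(z)$ for all $h$. Then (P1) holds. By Carathéodory's theorem, a point of $\operatorname{conv}\mathcal D_h(z)$ puts weight at least $1/(D+1)$ on one element of $\mathcal D_h(z)$. So there is a convex combination
$$y^{[h]}=\tfrac4Rb+\mu_1k+\mu_2z^{[h]},\qquad b\in\mathcal D_h(z),\ k\in K_h.$$
Every large $T'$ contains some $z'$ as in (4). For this $z'$,
$$\big(y+4(z'-z)\big)^{[h]}=\tfrac4R\Big(b+\big(1-\tfrac{\mu_2}4\big)R(z'-z)^{[h]}\Big)+\mu_1k+\mu_2z'^{[h]}.$$
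The first two points in this combination lie in $K_h\subseteq\operatorname{conv}T'^{[h]}$. Hence (P2) holds and $(z,y)$ is a probe.

Assume from now on that no $z\in T$ admits such a $y$.

**Step 2: dual certificates.** Fix $z$ for which all $\mathcal D_h(z)$ are nonempty. The compact convex set $\prod_hY_h(z)$ is disjoint from the subspace of sequences of pairs that agree on their overlaps. Strict separation gives $p_2,\dots,p_H\in\mathbb R^d$ such that, with $p_1=p_{H+1}=0$,
$$\sum_h\min_{(v,v')\in Y_h(z)}\big(p_{h+1}^\top v'-p_h^\top v\big)>0.$$

Let $\beta_h$ be the minimum of the $h$-th linear function over $K_h(z)$, and define
$$\sigma_h^z(v,v')=p_{h+1}^\top v'-p_h^\top v-\beta_h.$$
Then $\sigma_h^z\ge0$ on $K_h(z)$. For every $\theta$, the sum $\sum_h\sigma_h^z(\theta^{[h]})$ equals $-\sum_h\beta_h$. This number is nonnegative, as we see by taking $\theta=z$. The separation inequality says that $\eta\sum_h\min_{\mathcal D_h(z)}\sigma_h^z$ strictly exceeds it. After rescaling,
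$$\sum_h\sigma_h^z(\theta^{[h]})\le1\quad\text{for all }\theta,\qquad\sum_h\min_{\mathcal D_h(z)}\sigma_h^z>\ell^{C_0}.\tag{5}$$
If some $\mathcal D_h(z)$ is empty, set all $\sigma_h^z=0$.

**Step 3: sampling.** Draw $z^1,\dots,z^m$ independently and uniformly from $T$. Let $j=2D(D+1)(\ell+1)+\ell+3$. With positive probability, both of the following hold.

- **(a)** $\sigma_h^{z^x}\big((z^{x'})^{[h]}\big)\ge0$ for all $x,x'\in[m]$ and all $h$.
- **(b)** At every step, an intersection of at most $2D$ open or closed halfspaces with mass at most $1/(2m)$ contains fewer than $j$ sample points, counted with multiplicity.

For $x=x'$, (a) holds by construction. By (3) and independence, it fails for some $x\ne x'$ with probability at most $1/4$.

For (b), draw a second sample of size $m$. It misses any given set of mass at most $1/(2m)$ with probability at least $1/2$. At each step, the sets in question have at most $(2m)^{2D(D+1)}$ traces on the combined sample. Under a random equal split, a trace with at least $j$ points falls entirely in the first half with probability at most $2^{-j}$. So (b) fails with probability at most $2H(2m)^{2D(D+1)}2^{-j}\le1/4$.

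Fix a sample satisfying (a) and (b), and define
$$M_t(x,x')=\sum_{h<t}\sigma_h^{z^x}\big((z^{x'})^{[h]}\big).$$
The sum telescopes to an affine function of $z_t^{x'}$ with coefficients depending on $x$. Thus $M_t$ has rank at most $d+1$. By (a) and (5), Theorem 4.1 applies with $\Omega=[m]$. Let $\mathcal P_h$ be the resulting partitions.

**Step 4: finding points of $\mathcal D_h$ inside the classes.** Call $x$ *good at $h$* if $\mathcal D_h(z^x)$ meets the convex hull of the sample pairs indexed by $\mathcal P_h(x)$. We bound the number of indices that are not good.

Fix $h$ and a class. Repeatedly take a spanning simplex of its remaining sample points and remove the vertices, until $j(D+1)$ simplices have been taken or no points remain. This removes at most $j(D+1)^2$ indices. If points remain, call their set $Y$ and put
$$E=\frac{\operatorname{conv}(Y-Y)}{2(D+1)}.$$

Let $b_i$ be the barycenter of the $i$-th simplex. Points of $Y$ have barycentric coordinates in $[-1,1]$ for this simplex, so it contains $b_i+E$. Let $b$ be a centerpoint of the $b_i$. It lies in the convex hull of the class.

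We claim that $b+E\subseteq K_h$. Otherwise, for some $v\in E$, the point $b+v$ lies in an open halfspace of mass at most $\tau$. That halfspace contains at least $j$ of the points $b_i+v$, and hence a vertex from each of $j$ simplices. This contradicts (b).

Now take a spanning simplex $y_0,\dots,y_{D'}$ of $Y$. Each point of $Y$ has the form $y_0+\sum_i\gamma_i(y_i-y_0)$ with $|\gamma_i|\le1$. A grid of mesh $1/(2RD(D+1))$ in these coordinates covers $Y$ by at most $(4RD(D+1))^D$ boxes. Each box is an intersection of $2D$ halfspaces, and the difference of any two of its points lies in $E/R$.

By (b), a box containing at least $j$ sample points has mass greater than $1/(2m)>\tau$. For every point of $Y$ in such a box, $b$ satisfies (4), so its index is good.

Summing over classes and steps, the number of indices that fail to be good at some step is at most
$$H\cdot H^4\ell^{C_0(d+1)}\cdot j\Big((D+1)^2+(4RD(D+1))^D\Big)\le H^5\ell^{C_1d},$$
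where $C_1$ is absolute and independent of $C_2$. Since
$$C_1d\ln\ell\le C_1d\ln(4C_1d)+\ell/4,$$
this number is less than $m=2^\ell$ when $C_2$ is large enough.

Some index $x$ is therefore good at every step. All $\mathcal D_h(z^x)$ are nonempty, and Theorem 4.1 gives
$$\sum_h\min_{\mathcal D_h(z^x)}\sigma_h^{z^x}\le\sum_h\max_{x'\in\mathcal P_h(x)}(M_{h+1}-M_h)(x,x')\le\ell^{C_0}.$$
This contradicts (5). ∎

### A.4 Proof of Theorem 4.1

We repeatedly split $\Omega\times[H]$ into rectangles on which a residual matrix becomes smaller. When a split needs many classes, the residual has many large eigenvalues. We remove these by a Schur complement, so the number of classes can be charged to a decrease in rank.

By repeating the last matrix, assume that $H$ is a power of two. This at most doubles $H$ and preserves $H\le2^\ell$. Put $\Lambda=(3\ell)^{50}$.

For an interval of steps $I=\{p,\dots,p'\}$, write $\bar I=\{p,\dots,p'+1\}$ for its times. Write $\Delta_hF=F_{h+1}-F_h$ and $w_I=\sum_{h\in I}w_h$. To *split a dyadic interval $I$ by weights $w\ge0$ at threshold $\kappa$*, repeatedly halve every non-singleton piece of weight greater than $\kappa$. At most $w_I/\kappa$ intervals are halved at each depth, so the number of pieces is at most
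$$1+\ell w_I/\kappa.\tag{6}$$
Each piece is either *light*, meaning that its weight is at most $\kappa$, or a *heavy singleton*.

**Blocks.** A *form of rank at most $r$* on $X\subseteq\Omega$ is a function
$$F(x,x')=q(e_x-e_{x'},e_x-e_{x'}),$$
where $q$ is a symmetric bilinear form on $\mathbb R^X$ of rank at most $r$. Define
$$E_h(x,x')=\Delta_hM(x,x')+\Delta_hM(x',x)\ge0.$$

A *block of size $A$ and rank at most $r$* consists of a set $X$, a dyadic interval $I$, forms $(F_t)_{t\in\bar I}$ on $X$ of rank at most $r$, and weights $w_h(x)\ge0$. For all $x,x'\in X$, $h\in I$ and $t\in\bar I$, they must satisfy
$$|\Delta_hF(x,x')-E_h(x,x')|\le w_h(x)+w_h(x'),\qquad|F_t(x,x')|\le A,\qquad w_I(x)\le A.\tag{7}$$
Summing the first inequality gives
$$\sum_{h\in I}E_h(x,x')\le4A,\qquad\sum_{h\in I}|\Delta_hF(x,x')|\le6A.\tag{8}$$
For a subinterval $J$ and times $t\le t'$ in $\bar J$, it also gives
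$$F_{t'}(x,x')\ge F_t(x,x')-w_J(x)-w_J(x').\tag{9}$$

The initial block is $(\Omega,[H])$, with
$$F_t(x,x')=M_t(x,x')+M_t(x',x)-M_t(x,x)-M_t(x',x'),\qquad w_h(x)=\Delta_hM(x,x).$$
It has size $2$ and rank at most $2n$, since its bilinear form has matrix $-(M_t+M_t^\top)/2$.

Each operation below either passes a pair $(x,h)$ of a block to exactly one child block, or *closes* it. The partition $\mathcal P_h$ will group indices by the block in which $(x,h)$ is closed. By (8), a pair closed in a block of size $A$ contributes at most $4A$ to the sum in the theorem.

**Shrinking a block.** The *Hall ratio* of a graph is the maximum, over nonempty vertex subsets $W$, of $|W|$ divided by the size of the largest independent subset of $W$. It cannot decrease when edges are added. Greedily removing largest independent sets colors a graph on at most $2^\ell$ vertices with at most $1+\ell$ times its Hall ratio many colors.

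Let $(X,I)$ be a block of size $A$. For each $x\in X$, split $I$ by $w(x)$ at threshold $A/(4\Lambda)$, and close the heavy singletons. For each dyadic $J$, let $X_J$ be the set of indices for which $J$ is a light piece.

For nonempty $X_J$ and $t\in\bar J$, define two graphs on $X_J$:

- $G_t^+$ joins $x,x'$ if $F_{t'}(x,x')>A/\Lambda$ for some $t'\le t$ in $\bar J$.
- $G_t^-$ joins $x,x'$ if $F_{t'}(x,x')<-A/\Lambda$ for some $t'\ge t$ in $\bar J$.

Let $k^\pm(t)$ be the integer part of the base-$\Lambda$ logarithm of the Hall ratio of $G_t^\pm$. Both functions are monotone with values in $[0,\ell]$, so at most $2\ell$ steps change either of them. Give those steps weight $1$ and all others weight $0$. Split $J$ at threshold $1/2$, and close the heavy singletons for all $x\in X_J$. By (6), there are at most $5\ell^2$ pieces.

On the times of a light piece $J'$, both $k^\pm$ are constant. Let $k$ be their maximum, and let $t_0,t_1$ be the first and last times of $J'$. Take the product of proper colorings of $G_{t_1}^+$ and $G_{t_0}^-$. It uses at most
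$$(1+\ell)^2\Lambda^{2k+2}\tag{10}$$
colors. Each color class, with the interval $J'$ and the restrictions of $F$ and $w$, is a block of size $A/\Lambda$. We call $k$ the *index* of this child.

**Lemma A.3.** For such a child, there are $o,x_1,\dots,x_S\in X$, with $S\le16\ell^2$, having the following property. Write $v_x=e_x-e_o$, and let $q_t$ be the bilinear form of the parent. At every time $t$ of $J'$, the matrix
$$\Gamma_t=\big(q_t(v_{x_i},v_{x_j})\big)_{i,j\le S}$$
has at least $k$ eigenvalues of absolute value at least $2A/\Lambda^2$. In particular, $k$ is at most the rank bound of the parent.

*Proof.* If $k=k^+$, let $W$ attain the Hall ratio of $G_{t_0}^+$. Otherwise let it attain that of $G_{t_1}^-$. By (9), every edge of the chosen graph has $|F_t|>A/(2\Lambda)$ at all times of $J'$. Hence, at each such time,
$$W'\subseteq W,\quad|F_t|\le A/(2\Lambda)\text{ on }W'\times W'\quad\Longrightarrow\quad|W'|\le\Lambda^{-k}|W|.\tag{11}$$

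Fix $o\in W$. Say that a sample *represents* $x$ at time $t$ if, modulo the kernel of $q_t$, the vector $v_x$ is a combination of the sample vectors with coefficients in $[-1,1]$. The quotient has dimension at most $2\ell$. By Lemma A.1 and exchangeability, $8\ell$ uniform samples from $W$ fail to represent a fresh sample with probability at most $2\ell/(8\ell+1)<1/4$.

By Markov's inequality, they represent at least half of $W$ with probability greater than $1/2$. Take $\ell+1$ independent groups. Since there are at most $2^{\ell+1}$ times, some sample of size $S=8\ell(\ell+1)$ represents at least half of $W$ at every time of $J'$.

Fix $t$. Polarization gives
$$q_t(v_x,v_{x'})=\tfrac12\big(F_t(x,o)+F_t(x',o)-F_t(x,x')\big),\tag{12}$$
so $\|\Gamma_t\|\le2SA$. For represented points with coefficient vectors $\gamma,\gamma'\in[-1,1]^S$,
$$F_t(x,x')=(\gamma-\gamma')^\top\Gamma_t(\gamma-\gamma').$$

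Let $\rho$ count the eigenvalues of absolute value at least $A/(16S\Lambda)$. The other eigenvalues contribute at most $A/(4\Lambda)$ in absolute value. Project the coefficient vectors onto the $\rho$ large eigendirections, and partition the projections into sets of diameter $(8S\Lambda)^{-1/2}$. At most $(1+12S\sqrt\Lambda)^\rho\le\Lambda^\rho$ sets are needed.

On each set, $|F_t|\le A/(2\Lambda)$. One set has at least $|W|/(2\Lambda^\rho)$ elements, so (11) gives $\rho\ge k$. Finally, $A/(16S\Lambda)\ge2A/\Lambda^2$. ∎

**Phases and rank reduction.** A phase starts with blocks of a common size $A_0$ and shrinks them $20$ times. Blocks at level $i$ have size $A_i=A_0\Lambda^{-i}$. We then apply the following operation to each level-$20$ block.

Among this block and its ancestors at levels $1,\dots,19$, choose one with the largest index $k$, and let $i$ be its level. Apply Lemma A.3 to it, using one fixed sample for all its descendants. Define
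$$\xi_t(x)=\big(q_t(v_x,v_{x_j})\big)_{j\le S},\qquad\nu_h(x)=\|\Delta_h\xi(x)\|_2+\|\Delta_h\Gamma\|.$$
By (8) and (12), $\|\xi_t(x)\|_2\le2\sqrt S A_{i-1}$. Over the whole interval of the level-$i$ block,
$$\sum_h\nu_h(x)\le9(S+S^2)A_{i-1}\le\Lambda A_{i-1}.\tag{13}$$

Set
$$K_i=\begin{cases}17,&i\le10,\\7,&i>10,\end{cases}\qquad\kappa=A_{i-1}\Lambda^{-K_i}.$$
For each $x$ in the level-$20$ block, split its interval by $\nu(x)$ at threshold $\kappa$, and close the heavy singletons.

Consider the indices that share a light piece $J$, and let $t_0$ be its first time. Let the columns of $U\in\mathbb R^{S\times k}$ be orthonormal eigenvectors of $\Gamma_{t_0}$ for the eigenvalues in Lemma A.3. Since $\|\Gamma_t-\Gamma_{t_0}\|\le\kappa$ on $\bar J$, the matrices $\Sigma_t=U^\top\Gamma_tU$ satisfy
$$\|\Sigma_t^{-1}\|\le\Lambda^2/A_{i-1}.$$

Partition these indices into groups on which $U^\top\xi_{t_0}(x)$ has diameter at most $\kappa$. By Lemma A.1, $\Lambda^{18k}$ groups suffice. For $x,x'$ in one group and $t\in\bar J$, put
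$$\omega_t=U^\top\big(\xi_t(x)-\xi_t(x')\big),\qquad\Pi_t(x,x')=\omega_t^\top\Sigma_t^{-1}\omega_t.$$
Then $\|\omega_t\|_2\le3\kappa$. The child block on this group and $J$ has
$$F_t'=F_t-\Pi_t,\qquad w_h'(x)=w_h(x)+7\Lambda^{2-K_i}\nu_h(x).$$
When $k=0$, we take $\Pi=0$.

The form $F_t'$ comes from the Schur complement of $q_t$ with respect to the $k$ vectors $\sum_jU_{ja}v_{x_j}$, $a\in[k]$. Their Gram matrix $\Sigma_t$ is invertible, so **the rank bound falls by $k$**.

To verify (7), write
$$\Delta_h\Pi=(\omega_{h+1}-\omega_h)^\top\Sigma_{h+1}^{-1}(\omega_{h+1}+\omega_h)+\omega_h^\top(\Sigma_{h+1}^{-1}-\Sigma_h^{-1})\omega_h.$$
The two terms have absolute values at most $6\Lambda^{2-K_i}(\nu_h(x)+\nu_h(x'))$ and $9\Lambda^{4-2K_i}\nu_h(x)$, respectively. The added weights cover their sum.

Both $|\Pi_t|$ and the added weight over $J$ are at most $9\Lambda^{2-2K_i}A_{i-1}$. This is at most $A_{20}$, because $2K_i-2>21-i$. The child is therefore a block of size $2A_{20}$, and the next phase starts at that size.

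Stop after the first phase whose output size is at most $1/H$, and close all remaining pairs. The number $\Phi$ of phases satisfies
$$\Lambda^{19(\Phi-1)}\le2H,\qquad\Phi\le\ell+1.\tag{14}$$

**Bounding the sum.** Fix $x$. At the start of a phase, let $P$ be the number of blocks containing $x$, and let $W$ be the total weight of $x$ in them. We prove by induction that, after $f$ completed phases,
$$PA_0\le\Lambda^{10},\qquad W\le1+f/\Lambda\le2.\tag{15}$$
This holds initially.

Let $P_i$ count the pieces of $x$ after $i$ shrinking operations, including those closed during this phase. By (6), $P_i\le5\ell^2(P_{i-1}+8\ell/A_i)$. Therefore, for $i\le20$,
$$P_i\le(5\ell^2)^i(P+16\ell/A_i)\le\Lambda(P+1/A_i).\tag{16}$$

The descendants of a level-$i$ block that contain $x$ have disjoint intervals. By (6) and (13), rank reductions using level $i$ add at most $\ell\Lambda^{K_i+1}P_i$ pieces in total. For both values of $K_i$, (15) and (16) give
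$$A_{20}\,\ell\Lambda^{K_i+1}P_i\le\ell\Lambda^{K_i+2}\big(\Lambda^{-10}+\Lambda^{i-20}\big)\le2\ell\Lambda^9.$$
The final number $P'$ of pieces, open or closed, thus satisfies
$$2A_{20}P'\le4\Lambda+80\ell\Lambda^9\le\Lambda^{10}.\tag{17}$$

By (13) and (16), the total added weight is at most
$$\sum_{i=1}^{20}7\Lambda^{3-K_i}A_{i-1}P_i\le\sum_{i=1}^{20}7\Lambda^{4-K_i}\big(\Lambda^{11-i}+\Lambda\big)\le280\Lambda^{-2}\le\Lambda^{-1}.$$
This proves (15) for the next phase.

By (17), the pairs closed during a phase contribute at most $4A_0P'\le2\Lambda^{30}$ to the sum for $x$. Those closed at the end contribute at most $4$. The total is at most $2(\ell+1)\Lambda^{30}+4\le\ell^{C_0}$ for a sufficiently large absolute $C_0$.

**Counting the classes.** Fix $h$. The blocks whose intervals contain $h$ form a tree of depth at most $21\Phi$. Walk down it at random. At each operation, first choose the dyadic interval $J\ni h$ uniformly from the at most $\ell+1$ available ones. In a shrinking operation, this determines $J'$ and $k$. Then choose a color or group uniformly.

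By (10), a shrinking child of index $k$ is chosen with probability at least $\Lambda^{-2k-3}$. A child of a rank reduction by $k$ is chosen with probability at least $\Lambda^{-18k-1}$. So a path through a phase whose largest index is $k$ has probability at least $\Lambda^{-58k-61}$.

Along any path, these largest indices sum to at most $2n$, because each is subtracted from the rank bound. Lemma A.3 gives the same conclusion when the last phase is incomplete. Every block is therefore reached with probability at least $\Lambda^{-116n-61\Phi}$.

The probabilities at each depth sum to at most one. By (14), the number of blocks containing $h$, and hence the number of classes of $\mathcal P_h$, is at most
$$(21\Phi+1)\Lambda^{116n+61\Phi}\le(21\Phi+1)\Lambda^{116n+61}(2H)^4.$$
For a sufficiently large absolute $C_0$, this is at most $H^4\ell^{C_0n}$ in terms of the original horizon. ∎

### A.5 Proof of Corollary 5.1

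Set $\psi_{H+1}=0$. On arriving at a state at step $h$, draw $k$ simulator samples $(r^i,s'^i)$ for each action and append them to the state. These samples do not affect later rewards or transitions, so the augmented MDP has the same optimal values. Define
$$\phi_h=\frac1{\sqrt2\,k}\sum_{i=1}^k\big(r^i,\psi_{h+1}(s'^i)\big)\in\mathbb R^{d+1},\qquad\tilde\theta_h=\sqrt2\,(1,\theta_{h+1}^*).$$
Then $\|\phi_h\|_2\le1$ and $\|\tilde\theta_h\|_2\le2B$.

Given the underlying state and action, $\phi_h^\top\tilde\theta_h$ is an average of $k$ independent variables in $[0,H]$ with mean $Q_h^*$. The sub-Gaussian maximal inequality gives Assumption 1 with
$$\zeta=H\sqrt{\ln(2|\mathcal A|)/(2k)}.$$
Take $k=\lceil H^2\alpha^{-2}\ln(2|\mathcal A|)\rceil$ and apply Theorem 4.3. Each episode uses $H(k|\mathcal A|+1)$ transitions, which gives both bounds. ∎
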